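# Optimal accuracy of the approximation of multivariate scale-mixed stable distributions by random sums

Claude

*Autonomous unpublished manuscript*

## Abstract

Scale mixtures of elliptically contoured $\alpha$-stable laws are limits of sums of a random number of i.i.d. vectors with finite covariance matrix. We ask how small the total variation error can be made by choosing the distribution of the number of summands. The summands are centered, their covariance matrix is proportional to the matrix of the stable law, and some convolution power of their law has an absolutely continuous component.

Let $\alpha<2$. If the first moments of the summands that violate elliptical symmetry have order $k$ and are finite, we find the exact order of the best error, uniformly in the mixing law. For the stable law itself, under normalization by $\sqrt n$, it is $n^{-(k-2)/2}$. For elliptically contoured summands with an exponential moment it is at most $C\exp(-cn^{\alpha/2})$. For non-normal summands of the latter kind and a normal limit there is a dichotomy: the best error is exponentially small if the excess kurtosis is negative, and otherwise a random index does not improve its order. For summands uniform on $[-1,1]$, the best error for any normal scale mixture equals, up to absolute constant factors, the value of its characteristic function at $\tau=2.777\ldots$

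## 1 Introduction

Let $X_1,X_2,\ldots$ be i.i.d. $r$-variate random vectors with zero mean and covariance matrix $2\Sigma$, and let $S_n=X_1+\dots+X_n$. Korolev and Zeifman [13] studied the scale mixtures of elliptically contoured stable laws. These laws are also normal scale mixtures, so, despite their heavy tails, they are limits of the sums $S_N$ with an independent random index $N$. For example, $n^{-1/2}S_{N_n}$ converges to the multivariate generalized Linnik law if and only if $N_n/n$ converges to the corresponding generalized Mittag-Leffler law [13, Corollary 8].

Such a criterion prescribes the limit of $N_n/n$ and leaves the finer structure of the index free. This suggests a question: **for given summands, how accurate can the approximation be made by the choice of the index?**

Much is known about the accuracy for a *given* index. The general theory is presented in [8]. Bounds for approximation by normal scale mixtures were obtained by Korolev and Shevtsova [12], Döbler [6], Korolev and Dorofeeva [11] and Gaunt [7], and second-order expansions by Christoph, Monakhov and Ulyanov [5]. A common approach is to add two errors, that of the central limit theorem and that of replacing the index by its limit. For non-random sums, the order $n^{-(k-2)/2}$ is attained under smoothness conditions when the moments below order $k$ are those of the normal law [2, 9]. The closest result in spirit that I know is that of Klartag and Sodin [10], who obtained the order $n^{-1}$ by choosing the *weights* of the summands. I have not found the optimization over the index in the literature.

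It turns out that the two errors can be made to cancel. The main conclusions, for summands satisfying the standing assumptions of Section 2.1, are the following.

- Let the summands be elliptically contoured with an exponential moment. Then every elliptically contoured stable law with matrix $\Sigma$ and $\alpha<2$ is approximated with error $O(\exp(-cn^{\alpha/2}))$. The same holds for $\alpha=2$ if the excess kurtosis is negative (Theorem 1).
- For uniform summands the exponent is found exactly, and an index of optimal order is explicit. A sum of $n$ uniform variables is normal up to an error of order $1/n$. With a suitable random number of terms, asymptotic to $n$, the error is of order $e^{-1.285\ldots n}$, and no index does better (Theorem 2).
- For $\alpha<2$, if finite moments of some order violate elliptical symmetry, the first such order determines the best accuracy. The lower moments need not be normal. The two-sided estimate is uniform in the mixing law (Theorem 3).
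- Let the limit be normal, and let the summands be non-normal with nonnegative excess kurtosis. If they are as in Theorem 1, or as in Theorem 3 with symmetry up to order four, then no index improves the order given by $N=n$ (Theorem 4).

Section 2 contains notation and auxiliary facts. Section 3 treats elliptically contoured summands, and Section 4 treats summands without this symmetry and the normal limit.

## 2 Preliminaries

### 2.1 Basic notation and definitions

Let $\Sigma$ be positive definite and $\alpha\in(0,2]$. As in [13], $S(\alpha,\Sigma,0)$ denotes a vector with characteristic function $\exp\{-(t^\top\Sigma t)^{\alpha/2}\}$, and $\circ$ denotes a product of independent factors. For a positive random variable $U$ put
$$
Y_{\alpha,U}=U^{1/\alpha}\circ S(\alpha,\Sigma,0),\qquad \psi_U(s)=\mathsf Ee^{-sU}.
$$
If $U$ is a standard gamma variable $G_{\nu,1}$ with shape parameter $\nu$, this is the generalized Linnik vector $L_{\alpha,\Sigma,\nu}$.

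Let $\|\cdot\|$ be the total variation norm and $\rho(Y,Z)=\|\mathcal L(Y)-\mathcal L(Z)\|$. Two characteristic functions differ by at most $\rho$. Our object is
$$
\Delta(Y)=\inf_N\rho(S_N,Y),
$$
where $N$ ranges over positive integer-valued random variables independent of the summands. This includes normalized sums, since
$$
\rho(n^{-1/2}S_N,Y)=\rho(S_N,\sqrt n\,Y),\qquad \sqrt n\,Y_{\alpha,U}=Y_{\alpha,\,n^{\alpha/2}U}.\tag{1}
$$

The distance $\rho$ is invariant under invertible linear maps, so we take $\Sigma=I$. Elliptical symmetry then becomes spherical symmetry, which for $r=1$ is ordinary symmetry. The characteristic function of $Y_{\alpha,U}$ is $\psi_U(|t|^\alpha)$. We write $\mathfrak S_u$ for the law with characteristic function $e^{-u|t|^\alpha}$.

Let $\mu$ be the law of $X_1$ and $f$ its characteristic function. We assume throughout that $\mu$ has zero mean, has covariance matrix $2I$, and satisfies

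**(A)** some convolution power of $\mu$ has a nonzero absolutely continuous component.

Without (A), all the sums $S_N$ are singular and $\Delta(Y_{\alpha,U})=2$. Under (A), $|f(t)|<1$ for $t\ne0$.

Positive constants $c,C$ may change from line to line and depend only on $\mu$ and $\alpha$. The same applies to the constants in a two-sided estimate $\asymp$, except that in statements about Linnik laws they may also depend on $\nu$.

### 2.2 Spherical moments and the Edgeworth expansion

We call the moments of order $j$ *spherical* if $\mathsf E(t^\top X_1)^j$ depends only on $|t|$. We say that $\mu$ has *order of asphericity* $k$ if $\mathsf E|X_1|^k<\infty$, the moments of all orders below $k$ are spherical, and those of order $k$ are not. Necessarily $k\ge3$. For $r=1$, $k$ is the order of the first nonzero odd moment.

If $\mathsf E|X_1|^k<\infty$, then
$$
\log f(t)=-|t|^2+\sum_{j=3}^k i^jQ_j(t)+o(|t|^k),\qquad t\to0,\tag{2}
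$$
where $j!\,Q_j(t)$ is the $j$th cumulant of $t^\top X_1$. If $k$ is the order of asphericity, then $Q_k$ is the first non-radial polynomial among the $Q_j$. If the moments up to order four are spherical, then
$$
Q_4(t)=\varkappa|t|^4,\qquad \varkappa=\tfrac1{24}\big(\mathsf E(e^\top X_1)^4-12\big),\quad |e|=1.
$$
Thus $\varkappa$ has the sign of the excess kurtosis.

**Lemma 1** [2, Theorem 19.5]. *Let $k\ge3$ be an integer, let $\mathsf E|X_1|^k<\infty$, and let (A) hold. Define polynomials $P_j$ by*
$$
\sum_{j\ge0}P_j(t)z^j=\exp\Big\{\sum_{l=3}^ki^lQ_l(t)z^{l-2}\Big\},
$$
*and let $\mathcal E_j$ be the signed measure with Fourier transform $P_j(t)e^{-|t|^2}$. Then*
$$
\Big\|\mathcal L(n^{-1/2}S_n)-\sum_{j=0}^{k-2}n^{-j/2}\mathcal E_j\Big\|=o(n^{-(k-2)/2}).
$$

The polynomial $Q_k$ enters this expansion only through the term $i^kQ_k$ of $P_{k-2}$.

### 2.3 Two auxiliary statements

**Lemma 2.** *Let $\mu$ be any probability measure satisfying (A). Let $\chi\in C_c^\infty(\mathbb R^r)$ equal $1$ near the origin, and let $\omega$ be the finite measure with Fourier transform $\chi$. Then there are $q<1$ and $C$, depending on $\mu$ and $\chi$, such that*
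$$
\|(\delta_0-\omega)*\mu^{*n}\|\le Cq^n,\qquad n\ge1.
$$

**Proof.** Take $\chi_1\in C_c^\infty$ supported in $\{\chi=1\}$, with $0\le\chi_1\le1$ and $\chi_1(0)=1$. Let $\omega_1$ be the corresponding measure and put $\lambda=\mu*(\delta_0-\omega_1)$. Comparing Fourier transforms gives
$$
(\delta_0-\omega)*\mu^{*n}=(\delta_0-\omega)*\lambda^{*n}.
$$
It suffices to show that the spectral radius of $\lambda$ in the algebra of finite measures is less than $1$.

A nonzero complex homomorphism $\Lambda$ of this algebra either evaluates the Fourier transform at some point $t$ or vanishes on the ideal $L^1$ (see [14, Chapter 1]). In the first case $|\Lambda(\lambda)|=|f(t)|(1-\chi_1(t))<1$. In the second, $|\Lambda(\lambda)|^n=|\Lambda(\mu^{*n})|$ is at most the mass of the singular part of $\mu^{*n}$, which is less than $1$ for some $n$. Hence the compact spectrum of $\lambda$ lies in the open unit disc. $\square$

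**Lemma 3.** *Suppose that for $u\ge1$ there are summable numbers $p_n(u)\ge0$, measurable in $u$, with*
$$
\Big\|\sum_{n\ge1}p_n(u)\mu^{*n}-\mathfrak S_u\Big\|\le Ce^{-cu}.
$$
*Then for every $U$ there is an index $N$ with $\rho(S_N,Y_{\alpha,U})\le C'\psi_U(c)$, where $C'$ depends only on $c$ and $C$.*

**Proof.** The total mass $\sum p_n(u)$ differs from $1$ by at most $Ce^{-cu}$, so dividing by it at most doubles the bound. If this mass is zero, or if $u<1$, use the index $1$. Its error is at most $2$, which in both cases is at most $C'e^{-cu}$. Finally, mix these distributions of the index with respect to $\mathcal L(U)$. $\square$

## 3 Random sums of elliptically contoured vectors

### 3.1 Exponential accuracy

**Theorem 1.** *Let $\mu$ be spherically symmetric, with $\mathsf Ee^{b|X_1|}<\infty$ for some $b>0$. Assume that $\alpha<2$, or that $\alpha=2$ and $\varkappa<0$. Then there are $c,C>0$ such that for every positive random variable $U$*
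$$
\Delta(Y_{\alpha,U})\le C\psi_U(c).
$$
*If $f(t_0)=0$ for some $t_0\in\mathbb R^r$, then also $\Delta(Y_{\alpha,U})\ge\psi_U(|t_0|^\alpha)$.*

We look for a generating function $\mathcal P$ with $\mathcal P(f(t))\approx e^{-u|t|^\alpha}$. Inverting $f$ near the origin gives a candidate. The main difficulty is to make its coefficients nonnegative.

Near the origin $f(t)=e^{-g(|t|^2)}$, where $g(w)=w-\varkappa w^2+\cdots$ is analytic with real coefficients. Put $a=\alpha/2$ and, with the principal branch of the power,
$$
H(s)=s^a\big(g^{-1}(s)/s\big)^a=s^a(1+a\varkappa s+\cdots).
$$
Then $H(g(|t|^2))=|t|^\alpha$ for small $t$. For $s=x+iy$ with $y>0$ define
$$
J(s)=\operatorname{Re}H(s)-\frac xy\operatorname{Im}H(s)=-\frac{|s|^2}{y}\operatorname{Im}\frac{H(s)}s.
$$
If $h\in(0,1)$ is small enough, then on the rectangle $\mathcal R=\{|x|\le h,\ 0<y\le h\}$
$$
\operatorname{Im}H>0,\qquad \operatorname{Im}H'<0,\qquad J(s)\ge c|s|^2.\tag{3}
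$$

To check this for $a<1$, let $\theta=\arg s\in(0,\pi)$. Termwise estimation gives
$$
\operatorname{Im}H=|s|^a\big[\sin a\theta+O(|s|\theta)\big],
$$
while both $\operatorname{Im}(H/s)$ and $a^{-1}\operatorname{Im}H'$ have the form
$$
|s|^{a-1}\big[-\sin((1-a)\theta)+O(|s|\theta)\big].
$$
Both sines are at least $c\theta$, and (3) follows. For $a=1$, the imaginary parts of $H$, $H/s$ and $H'$ are respectively
$$
y(1+O(|s|)),\qquad y(\varkappa+O(|s|)),\qquad y(2\varkappa+O(|s|)),
$$
and (3) follows from $\varkappa<0$.

By (3), $\operatorname{Re}H\ge J>0$ in the part of $\mathcal R$ where $x\ge0$. Also $H(h)>0$. We can therefore fix $s_0=-\eta+ih$, with $0<\eta<h$, such that $\operatorname{Re}H\ge c$ on the polygonal line
$$
\Gamma:\quad \bar s_0\to h-ih\to h+ih\to s_0.
$$
For $u\ge1$ and $n\ge1$ put
$$
p_n=\frac1{2\pi i}\int_\Gamma e^{\Phi(s)}ds=\frac1\pi\operatorname{Im}\int_h^{s_0}e^{\Phi(s)}ds,\qquad \Phi(s)=ns-uH(s).\tag{4}
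$$

The next proof integrates along a curve on which the exponent is real, as in Zolotarev's integral representation of stable densities [16].

**Lemma 4.** *The negative parts of the numbers (4) satisfy $\sum_{n\ge1}p_n^-\le Ce^{-cu}$.*

**Proof.** By (3), $\partial_x\operatorname{Im}\Phi=-u\operatorname{Im}H'>0$ on $\mathcal R$. For $y\in(0,h]$ let $x(y)$ be the zero of $x\mapsto\operatorname{Im}\Phi(x+iy)$ in $[-h,h]$. If there is no zero, put $x(y)=h$ when this function is negative and $x(y)=-h$ when it is positive. On compact subsets of $\mathcal R$, $\partial_x\operatorname{Im}\Phi$ is bounded away from zero and $\partial_y\operatorname{Im}\Phi$ is bounded. Hence $x(y)$ is locally Lipschitz. Write $s(y)=x(y)+iy$.

We have $\operatorname{Im}\int_h^{s(y)}e^\Phi ds\to0$ as $y\downarrow0$. For $a=1$ this holds because $\Phi$ is analytic and real on $[-h,h]$. For $a<1$ and small $y$ we have $\operatorname{Im}\Phi(iy)<0$, so $x(y)>0$. It then suffices to note that $\Phi$ is continuous on the closed right half of the rectangle and real on $[0,h]$.

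Integrate in (4) along the curve $s(y)$ and then along the top side of $\mathcal R$. Where $\operatorname{Im}\Phi(s(y))\neq0$, the function $x(y)$ is locally constant. Thus $x'(y)\operatorname{Im}e^{\Phi(s(y))}=0$ almost everywhere, and
$$
\pi p_n=\int_0^h\operatorname{Re}e^{\Phi(s(y))}dy+\operatorname{Im}\int_{x(h)}^{-\eta}e^{\Phi(x+ih)}dx.
$$
The first integrand is positive wherever $\operatorname{Im}\Phi(s(y))=0$. Let $\mathcal X$ consist of the other points of the curve and the segment from $s(h)$ to $s_0$. Then
$$
p_n^-\le C\sup_{s\in\mathcal X}e^{\operatorname{Re}\Phi(s)}.\tag{5}
$$

Now use the identity
$$
\operatorname{Re}\Phi(s)=\frac xy\operatorname{Im}\Phi(s)-uJ(s).
$$
At the points of the curve where $\operatorname{Im}\Phi\ne0$ we have $|x|=h$ and $x\operatorname{Im}\Phi<0$. On the top side, monotonicity gives $x\operatorname{Im}\Phi\le0$ for $x$ between $0$ and $x(h)$. At all these points $|s|\ge h$, so $\operatorname{Re}\Phi\le-cu$ by (3). The remaining points of $\mathcal X$ lie on $\Gamma$ and have $x\le0$, so there $\operatorname{Re}\Phi\le-u\operatorname{Re}H\le-cu$. Hence $p_n^-\le Ce^{-cu}$ for every $n$.

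Choose $B$ so large that $|H|\le B\eta/2$ on $\mathcal R$ and $\operatorname{Im}H<By$ on its top and right sides. If $n\ge Bu$, then $\operatorname{Im}\Phi>0$ on these sides. Consequently $x\le-\eta$ on $\mathcal X$, and (5) gives $p_n^-\le Ce^{-\eta n/2}$. Sum the first bound over $n<Bu$ and the second over $n\ge Bu$. $\square$

**Proof of Theorem 1.** The lower bound holds because the characteristic function of every $S_N$ vanishes at $t_0$.

For the upper bound, replace $\Gamma$ in (4) by the line $\bar s_0\to0\to s_0$, on which $|e^s|\le1$. This shows that the $p_n$ are bounded for fixed $u$. It also allows us to sum $\mathcal P(z)=\sum_{n\ge1}p_nz^n$ under the integral for $z=e^{-\sigma}$, $0<\sigma\le h/2$. Moving the contour back to $\Gamma$ crosses the single pole $s=\sigma$, and gives
$$
\mathcal P(e^{-\sigma})=e^{-uH(\sigma)}+K(\sigma),\qquad
K(\sigma)=\frac1{2\pi i}\int_\Gamma\frac{e^{-uH(s)}}{e^{\sigma-s}-1}\,ds.\tag{6}
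$$
The function $K$ and each of its derivatives are $O(e^{-cu})$ on $[0,h/2]$. By Lemma 4 and monotone convergence as $\sigma\downarrow0$, we have $\sum|p_n|<\infty$. Put $\mu_p=\sum p_n\mu^{*n}$.

Choose $\chi$ as in Lemma 2, supported in a small ball on which $0\le g(|t|^2)\le h/2$. By (6), the measure $\omega*(\mu_p-\mathfrak S_u)$ has Fourier transform $\chi(t)K(g(|t|^2))$. This function has fixed compact support, and its derivatives up to order $r+1$ are $O(e^{-cu})$. Hence
$$
\|\omega*(\mu_p-\mathfrak S_u)\|\le Ce^{-cu}.
$$
In Lemma 2 we may assume $q\ge e^{-h/2}$. Then (6) and Lemma 4 give
$$
\|(\delta_0-\omega)*\mu_p\|\le C\sum|p_n|q^n\le C\Big(\mathcal P(q)+2\sum p_n^-\Big)\le Ce^{-cu}.
$$
Lemma 2, applied to $\mathfrak S_1$, also gives
$$
\|(\delta_0-\omega)*\mathfrak S_u\|\le\|(\delta_0-\omega)*\mathfrak S_1^{*\lfloor u\rfloor}\|\le Ce^{-cu}.
$$
Thus $\|\mu_p-\mathfrak S_u\|\le Ce^{-cu}$. By Lemma 4 the same estimate holds with $p_n^+$ in place of $p_n$, and Lemma 3 applies. $\square$

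With (1), we obtain the following rates.

**Corollary 1.** *Under the conditions of Theorem 1, if $f$ has a real zero, then as $n\to\infty$*
$$
-\log\Delta\big(\sqrt n\,S(\alpha,\Sigma,0)\big)\asymp n^{\alpha/2},\qquad
\Delta\big(\sqrt n\,L_{\alpha,\Sigma,\nu}\big)\asymp n^{-\alpha\nu/2}.
$$

This applies, for all $\alpha\in(0,2]$, to the uniform distribution in a ball and, when $r\ge2$, on a sphere.

**Remark 1.** A lower bound does require some additional condition, as a classical example shows. Let $f(t)=1/\cosh t$, and let $N$ be the time at which a simple symmetric random walk first reaches $1$. Its generating function is $(1-\sqrt{1-z^2})/z$, so $S_N$ has exactly the Cauchy characteristic function $e^{-|t|}$.

### 3.2 The exact exponent for uniform summands

In this subsection $r=1$. We drop the normalization of the variance and let $X_1$ be uniform on $[-1,1]$, so that $f(t)=\sin t/t$.

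At the nonzero critical points of $f$ we have $|f(t)|=(1+t^2)^{-1/2}$ and $f''=-f$. Hence the maximum of $f$ on $[\pi,\infty)$ is attained at a single point $t_*=7.725\ldots$, and it is nondegenerate. Define $\tau\in(0,\pi)$ by
$$
f(\tau)=f(t_*),\qquad \tau=2.777\ldots
$$
We shall need $\tau^2<8$. This follows from $f(t_*)\ge2/(5\pi)>0.127$ and $f(\sqrt8)<(\pi-\sqrt8)/\sqrt8<0.111$.

**Theorem 2.** *There is an absolute constant $C$ such that for every normal scale mixture $Y$, with characteristic function $\phi(t)=\mathsf Ee^{-Vt^2}$ and $V>0$,*
$$
\tfrac13\,\phi(\tau)\le\Delta(Y)\le C\,\phi(\tau).
$$
*In particular, $\Delta(Y_{\alpha,U})\asymp\psi_U(\tau^\alpha)$ with absolute constants, for all $\alpha\in(0,2]$ and all $U$.*

To describe the index, put
$$
F(w)=\frac{\sin\sqrt w}{\sqrt w}=\prod_{j\ge1}\Big(1-\frac w{\pi^2j^2}\Big),\qquad T=\sum_{j\ge1}\frac{\xi_j}{\pi^2j^2},
$$
where the $\xi_j$ are independent standard exponential variables. Then $\mathsf Ee^{wT}=1/F(w)$ for $\operatorname{Re}w<\pi^2$. Up to scale, $T$ is the exit time of three-dimensional Brownian motion from a ball (see [3]). Let $\gamma_n$ be the density of the sum of $n$ independent copies of $T$. For the target $e^{-ut^2}$ we take $\mathsf P(N=n)$ proportional to
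$$
p_n=\frac un\,\gamma_n(u).\tag{7}
$$
These weights have the form familiar from Kendall's identity [4].

**Lemma 5.** *If $w$ is not real and $F(w)\in[-1,1]$, then $\operatorname{Re}w>9$.*

**Proof.** By conjugation we may write $w=(x+iy)^2$ with $x,y>0$. Put $z=F(w)$, which is nonzero. Then
$$
\sin x\cosh y=zx,\qquad \cos x\sinh y=zy.
$$
Thus $\tan x/x=\tanh y/y\in(0,1)$, which forces $x>\pi$.

Suppose that $x^2-y^2\le9$. Then
$$
\sinh^2y\le|\sin(x+iy)|^2\le x^2+y^2\le9+2y^2.
$$
The ratio $\sinh^2y/(9+2y^2)$ is increasing and exceeds $1$ at $y=2.2$, so $y<2.2$. Hence $\tanh y/y>0.44$ and $\tan x>0.44\pi>1$, so $x>5\pi/4$. But then $x^2-y^2>15.4-4.84>9$, a contradiction. $\square$

**Proof of Theorem 2.** *The lower bound.* Let $\varepsilon=\rho(S_N,Y)$. The characteristic function of $S_N$ takes equal values at $\tau$ and $t_*$ and vanishes at $\pi$. Since $\phi$ decreases on $[0,\infty)$,
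$$
\phi(\tau)\le\phi(t_*)+2\varepsilon\le\phi(\pi)+2\varepsilon\le3\varepsilon.
$$

*The upper bound.* Let $u\ge1$ and use the weights (7). For large $|w|$ in the half-plane $\operatorname{Re}w\le9$, we have $|F(w)|\ge e^{c\sqrt{|w|}}$, and $F'/F$ is bounded. Fourier inversion and integration by parts give
$$
p_n=\frac u{2\pi in}\int_{\operatorname{Re}w=-1}\frac{e^{-uw}}{F(w)^n}\,dw
=-\frac1{2\pi i}\int_{\operatorname{Re}w=-1}\frac{F'(w)e^{-uw}}{F(w)^{n+1}}\,dw.
$$
On this line $|F|\ge F(-1)>1$, so the $p_n$ decay at least geometrically. For $z\in[-1,1]$ their generating function is $\mathcal P(z)=I_{-1}(z)$, where
$$
I_b(z)=-\frac1{2\pi i}\int_{\operatorname{Re}w=b}\frac{zF'(w)e^{-uw}}{F(w)(F(w)-z)}\,dw.
$$

Let $W:[0,1]\to[0,\pi^2]$ be the smooth decreasing inverse of $F$, and put $z_0=F(8.5)$. By Lemma 5, the only possible pole in $\operatorname{Re}w\le9$ is $W(z)$. Shifting the line of integration, we get
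$$
\mathcal P(z)=\begin{cases}e^{-uW(z)}+I_9(z),&z_0\le z\le1,\\ I_8(z),&-1\le z\le z_0.\end{cases}\tag{8}
$$
In each case the denominator stays away from zero on the new line, uniformly in $z$. The integral therefore satisfies
$$
|I_b(z)|\le C|z|e^{-8u},\qquad |I_b'(z)|\le Ce^{-8u}.\tag{9}
$$

Consider the smooth function $\Xi(t)=\mathcal P(f(t))-e^{-ut^2}$. For $t^2\le8.5$ we have $W(f(t))=t^2$, and the two exponentials cancel. Since $f,f'\in L^2$, the integrals in (8) contribute $O(e^{-8u})$ to $\|\Xi\|_2$ and $\|\Xi'\|_2$, by (9). So does the term $e^{-ut^2}$ on $t^2>8.5$.

What remains is $e^{-uW(f(t))}$ on the compact set $\{|t|>\pi:\ f(t)\ge z_0\}$. There $W(f(t))$ attains its minimum $\tau^2$ only at $\pm t_*$, and the minimum is nondegenerate. Hence on this set
$$
W(f(t))\ge\tau^2+c(|t|-t_*)^2,\qquad \Big|\frac d{dt}W(f(t))\Big|\le C\big||t|-t_*\big|.
$$
As $\tau^2<8$, it follows that
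$$
\|\Xi\|_2\le Cu^{-1/4}e^{-\tau^2u},\qquad \|\Xi'\|_2\le Cu^{1/4}e^{-\tau^2u}.
$$
The Carlson–Beurling inequality states that the inverse Fourier transform of $\Xi$ has $L^1$ norm at most $C\|\Xi\|_2^{1/2}\|\Xi'\|_2^{1/2}$. Thus, with $\alpha=2$,
$$
\Big\|\sum p_n\mu^{*n}-\mathfrak S_u\Big\|\le Ce^{-\tau^2u},
$$
and Lemma 3 gives the upper bound. The last assertion follows because every $Y_{\alpha,U}$ is a normal scale mixture [13, Corollary 1]. $\square$

**Corollary 2.** *For summands uniform on $[-1,1]$, the best error has exact order $e^{-\tau^2n/6}=e^{-1.285\ldots n}$ for the centered normal law with variance $n/3$. It has exact order $e^{-\tau d}$ for the centered Cauchy law with scale $d$.*

## 4 Random sums of general vectors

### 4.1 The exact order of the best approximation

In this subsection $\mu$ has order of asphericity $k$, and $m=(k-2)/2$. We first show that no index can hide the asphericity.

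**Lemma 6.** *For every index $N$ and every spherically symmetric vector $Y$,*
$$
\mathsf EN^{-m}\le C\rho(S_N,Y).
$$

**Proof.** Put $\varepsilon=\rho(S_N,Y)$.

*Large values of $N$.* Write $Q_k(t)=\sum_l|t|^{k-l}A_l(t)$, where $A_l$ is a homogeneous harmonic polynomial of degree $l$ and $k-l$ is even [15, Chapter IV]. Since $Q_k$ is not radial, $A_\ell\ne0$ for some $\ell\ge1$. Let $\Theta(x)=A_\ell(x/|x|)$ and $\Theta(0)=0$. This bounded function has zero integral against every spherically symmetric finite signed measure.

Let $\varphi_v$ be the density with Fourier transform $e^{-v|t|^2}$. Since $\Theta$ is invariant under dilations, Lemma 1 gives
$$
n^m\,\mathsf E\Theta(S_n)\longrightarrow\int\Theta\,Q_k(-\partial)\varphi_1\,dx.\tag{10}
$$
The heat equation $\nabla^2\varphi_v=\partial_v\varphi_v$ and Hecke's identity $A_l(-\partial)\varphi_v=(2v)^{-l}A_l\varphi_v$ [15, Chapter IV] yield
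$$
Q_k(-\partial)\varphi_v=\sum_l\partial_v^{(k-l)/2}\big[(2v)^{-l}A_l\varphi_v\big].
$$
By orthogonality and scaling, the integral of $\Theta\cdot(2v)^{-l}A_l\varphi_v$ is zero for $l\ne\ell$ and is a positive multiple of $v^{-\ell/2}$ for $l=\ell$. No derivative of $v^{-\ell/2}$ vanishes, so the limit in (10) is nonzero.

After multiplying $\Theta$ by a constant, we have $\mathsf E\Theta(S_n)\ge n^{-m}$ for all $n$ greater than some $n_0$. Since $|\mathsf E\Theta(S_N)|\le C\varepsilon$, we obtain
$$
\mathsf EN^{-m}\le C_1\big(\varepsilon+\mathsf P(N\le n_0)\big).\tag{11}
$$

*Small values of $N$.* Choose unit vectors $e_1,e_2$ with $Q_k(e_1)\ne Q_k(e_2)$. For small $t>0$ put $f_j=f(te_j)$ and $\zeta=\log f_2-\log f_1$. By (2),
$$
|\zeta|\asymp t^k,\qquad \arg f_1=O(t^3),\qquad |f_j|\le e^{-t^2/2}.
$$
Let
$$
D_n=\frac{f_2^n-f_1^n}\zeta=nf_1^n\,\frac{e^{n\zeta}-1}{n\zeta}.
$$
Uniformly in $n\le t^{-5/2}$ we have $D_n=n|f_1|^n(1+O(t^{1/2}))$. If $t$ is small, then $\operatorname{Re}D_n\ge0$ for these $n$, and $\operatorname{Re}D_n\ge\frac12$ for $n\le n_0$. For $n>t^{-5/2}$, again if $t$ is small,
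$$
|D_n|\le Ct^{-k}e^{-nt^2/2}\le Cn^{2k/5}e^{-n^{1/5}/2}\le\frac{n^{-m}}{4C_1}.
$$
Fix such a $t$. The characteristic function of $Y$ has equal values at $te_1$ and $te_2$, so $|\mathsf ED_N|\le2\varepsilon/|\zeta|$. Therefore
$$
\mathsf P(N\le n_0)\le\frac{4\varepsilon}{|\zeta|}+\frac{\mathsf EN^{-m}}{2C_1}.
$$
Substitute this into (11) and move the last term to the left. $\square$

**Lemma 7.** *There is a compactly supported, spherically symmetric law $\tilde\mu$ that satisfies (A) and has the same moments as $\mu$ below order $k$. Its sums $\tilde S_n$ satisfy, for every index $N$,*
$$
\rho(S_N,\tilde S_N)\le C\,\mathsf EN^{-m}.\tag{12}
$$

**Proof.** Take a ball so large that the restriction $\mu_0$ of $\mu$ to it satisfies (A). The Richter–Tchakaloff theorem [1] allows us to replace $\mu-\mu_0$ by a finitely supported nonnegative measure with the same moments of orders $0,\dots,k-1$. Average the resulting law over the orthogonal group to obtain $\tilde\mu$. The moments below order $k$ are spherical and so are unchanged.

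For $r=1$, (A) holds because $\tilde\mu\ge\mu_0/2$. For $r\ge2$, it holds because $\tilde\mu\neq\delta_0$ and the convolution of uniform laws on two spheres of positive radii is absolutely continuous.

The expansions of Lemma 1 for $\mu$ and $\tilde\mu$ differ only in their last terms. Hence $\|\mu^{*n}-\tilde\mu^{*n}\|\le Cn^{-m}$, which gives (12). $\square$

**Theorem 3.** *Let $\mu$ have order of asphericity $k$. Assume that $\alpha<2$, or that $\alpha=2$ and $k\le4$, or that $\alpha=2$, $k\ge5$ and $\varkappa<0$. Then, uniformly over all positive random variables $U$,*
$$
\Delta(Y_{\alpha,U})\asymp\mathsf E\min\{1,\,U^{-(k-2)/\alpha}\}.\tag{13}
$$
*The lower bound holds for $\alpha=2$ without the additional restrictions.*

**Proof.** Denote the right-hand side of (13) by $\beta(U)$. Fix a unit vector $e$, and let $\tilde f$ be the characteristic function of $\tilde\mu$. Choose $\delta>0$ such that $|f(te)|\le e^{-t^2/2}$ and $\tilde f(te)\ge e^{-2t^2}$ for $0\le t\le\delta$. A change of variables shows that
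$$
\int_0^\delta\psi_U(t^\alpha)t^{k-3}dt\asymp\beta(U),\qquad
\int_0^\delta\mathsf Ee^{-bNt^2}t^{k-3}dt\asymp\mathsf EN^{-m}\quad(b=\tfrac12,\,2).\tag{14}
$$

*The lower bound.* If $\varepsilon=\rho(S_N,Y_{\alpha,U})$, then $\psi_U(t^\alpha)\le\mathsf Ee^{-Nt^2/2}+\varepsilon$ on $[0,\delta]$. By (14) and Lemma 6,
$$
\beta(U)\le C(\mathsf EN^{-m}+\varepsilon)\le C\varepsilon.
$$

*The upper bound.* If $\alpha=2$ and $k\le4$, take $N$ distributed as $\lceil U\rceil$. By Lemma 1, $\|\mu^{*n}-\mathfrak S_n\|\le Cn^{-m}$, since $Q_3=0$ when $k=4$. Also $\|\mathfrak S_{\lceil u\rceil}-\mathfrak S_u\|\le C/u$ for $u\ge1$. As $m\le1$, the bound follows.

In the other cases $\tilde\mu$ satisfies the conditions of Theorem 1, because for $k\ge5$ it has the same $\varkappa$ as $\mu$. Choose $N$ with
$$
\tilde\varepsilon=\rho(\tilde S_N,Y_{\alpha,U})\le C\psi_U(c)\le C\beta(U).
$$
Then $\mathsf Ee^{-2Nt^2}\le\psi_U(t^\alpha)+\tilde\varepsilon$ on $[0,\delta]$, and (14) gives $\mathsf EN^{-m}\le C\beta(U)$. Now (12) yields $\rho(S_N,Y_{\alpha,U})\le C\beta(U)$. $\square$

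**Corollary 3.** *Under the conditions of Theorem 3, as $n\to\infty$,*
$$
\Delta\big(\sqrt n\,S(\alpha,\Sigma,0)\big)\asymp n^{-(k-2)/2},
$$
$$
\Delta\big(\sqrt n\,L_{\alpha,\Sigma,\nu}\big)\asymp
\begin{cases}
n^{-\alpha\nu/2},&\alpha\nu<k-2,\\
n^{-(k-2)/2}\log n,&\alpha\nu=k-2,\\
n^{-(k-2)/2},&\alpha\nu>k-2.
\end{cases}
$$

**Proof.** Put $U=n^{\alpha/2}$ and $U=n^{\alpha/2}G_{\nu,1}$ in (13). The gamma density has order $x^{\nu-1}$ at zero, which gives the three cases. $\square$

For example, the uniform distribution in a centered regular $k$-gon has order of asphericity $k$. In complex notation, $\mathsf EX_1^j\bar X_1^{\,l}=0$ unless $k$ divides $j-l$, while $\mathsf EX_1^k\ne0$. The best accuracy for the planar Cauchy law is therefore of order $n^{-1/2}$ for a triangle, $n^{-1}$ for a square and $n^{-2}$ for a hexagon. For a disc it is $O(e^{-c\sqrt n})$, by Theorem 1.

### 4.2 The normal limit law

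For $\alpha<2$ the kurtosis of the summands plays no role. For the normal law the restriction $\varkappa<0$ cannot be removed.

**Theorem 4.** *Let $\mu$ be non-normal. Assume that it is spherically symmetric with an exponential moment, or that it has order of asphericity $k\ge5$. Let $j\ge4$ be the least integer with $Q_j\ne0$, and put $Z_n=\sqrt n\,S(2,\Sigma,0)$. If $\varkappa\ge0$, then as $n\to\infty$*
$$
\Delta(Z_n)\asymp\rho(S_n,Z_n)\asymp n^{-(j-2)/2}.
$$

**Proof.** Lemma 1 gives $\Delta(Z_n)\le\rho(S_n,Z_n)\le Cn^{-(j-2)/2}$. If $j=k$, the lower bound is contained in Theorem 3.

Otherwise $Q_j$ is radial and $j=2l$ with $l\ge2$. Suppose that along a subsequence there are indices with $\rho(S_{N_n},Z_n)=o(n^{1-l})$. In the aspherical case, Lemmas 6 and 7 give the same estimate for $\tilde S_{N_n}$, and $\tilde\mu$ has the same cumulants up to order $j$. We may therefore assume that $\mu$ is spherically symmetric with an exponential moment.

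In the notation of Section 3.1,
$$
g^{-1}(s)=s+bs^l+O(s^{l+1}),
$$
where $b\ne0$, and $b=\varkappa$ if $l=2$. Fix $x\ge0$ and compare the characteristic functions at $|t|^2=g^{-1}(x/n)$. With $V_n=e^{1-N_n/n}$ we obtain
$$
\mathsf EV_n^x=1-bx^ln^{1-l}+o(n^{1-l}).
$$
Taking a second difference in $x$ gives
$$
n^{l-1}\,\mathsf E\big[V_n^x(V_n-1)^2\big]\longrightarrow-b\,\Pi(x),\qquad
\Pi(x)=(x+2)^l-2(x+1)^l+x^l>0.
$$
The left-hand side is nonnegative, so $b<0$. The Cauchy–Schwarz inequality then gives $\Pi(x+1)^2\le\Pi(x)\Pi(x+2)$.

Thus the ratios $\Pi(x+1)/\Pi(x)$, $x=0,1,\ldots$, are nondecreasing. They tend to $1$, so $\Pi$ is bounded on the nonnegative integers. Since $\Pi$ is a polynomial of degree $l-2$, we must have $l=2$. Hence $\varkappa=b<0$, a contradiction. $\square$

**Remark 2.** For $\alpha=2$ and summands as in Theorem 4 with $\varkappa\ge0$, the exact order is determined here only for the normal law. For general normal scale mixtures and these summands it remains to be found.
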